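# On the Team Selection Problem with Several Resources

Claude

*Autonomous unpublished manuscript*

**Abstract** – We study the problem of hiring a team from $n$ candidates so as to maximize a non-negative monotone submodular utility minus a hiring cost. For costs that are convex in the team size, Vojnović and Yun showed that the greedy algorithm earns a fraction $c_a$ of the optimal profit. Here $a$ is the ratio of utility to cost of an optimal team, $c_a=1-\log(a)/(a-1)$ for $a\le e$, and $c_a=1-a/(e(a-1))$ for $a\ge e$. We obtain the same ratio, with no $\varepsilon$ loss, when candidates consume arbitrary non-negative amounts of $d$ resources and the cost is any non-decreasing function of the $d$ totals that vanishes at zero and has increasing marginal costs. The algorithm is deterministic and runs in time $n^{O(d)}$, with an exponent independent of $a$. A special case is a $(1-1/e)$-approximation for monotone submodular maximization under any fixed number $d$ of knapsack constraints; for $d\ge2$, the best previous ratio known to us is $1-1/e-\varepsilon$. We also treat non-decreasing convex costs that vanish at zero but need not have increasing marginal costs. For every fixed $a>1$ and $d\ge 2$, we determine the best ratio attainable for them with polynomially many queries. It equals $c_a$ for $a\ge e$, is strictly smaller for $a<e$, and is zero for $a\le 1+1/e$.

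**Keywords:** Team Selection, Profit Maximization, Submodular Functions, Knapsack Constraints, Lovász Extension

## 1 Introduction

The cost of a team is rarely determined by its head count alone. Candidates ask for different wages, and they need different amounts of equipment and supervision. Coordination may cost more between some kinds of specialists than between others, and an employer may have several budgets to respect at once.

In the *team selection problem* of Vojnović and Yun [VY16], a team $S\subseteq N=\{1,\dots,n\}$ has a monotone submodular utility $u(S)$ and a cost $c(|S|)$ with increasing increments. The goal is to maximize their difference, the profit. Let $a>1$ be the ratio of utility to cost of an optimal team. Their Theorem 1 states that greedy hiring earns at least a fraction

$$
c_a=\begin{cases}1-\dfrac{\log(a)}{a-1}, & a\le e,\\[2mm] 1-\dfrac1e\,\dfrac{a}{a-1}, & a\ge e,\end{cases}\tag{1}
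$$

of the optimal profit. As a function of $a$ alone, this ratio cannot be raised with polynomially many queries to $u$. Its proof, however, relies on all candidates being equally expensive.

In this paper we remove that assumption. Candidate $j$ has a vector $w_j\in\mathbf R_+^d$ of resource requirements, and a team costs $\varphi(\sum_{j\in S}w_j)$, where $\varphi$ is non-decreasing and $\varphi(0)=0$. The model of [VY16] is the case $d=1$, $w_j=1$.

**Summary of Main Contributions** Suppose that $\varphi$ has *increasing marginal costs*: an extra bundle of resources does not become cheaper when more is already in use. We give a deterministic $n^{O(d)}$-time algorithm that guarantees the ratio $c_a$ for every $a>1$ (Theorem 1). The assumption covers convex functions of total wage, pairwise coordination costs among $d$ types of workers, hard budgets, and sums of these. When $\varphi$ is given by an oracle, an exponent linear in $d$ is necessary (Proposition 2).

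Hard budgets alone give a deterministic $(1-1/e)$-approximation for maximizing a monotone submodular function under $d$ knapsack constraints, in time $n^{O(d)}$ (Corollary 1). To our knowledge, this ratio had been attained only for $d=1$ [Svi04]. For fixed $d\ge2$ it had been approached to within $\varepsilon$ [KST13].

For $d\ge2$, a convex function need not have increasing marginal costs, and we show that the distinction matters. For convex $\varphi$, the optimal ratio in the value oracle model is an explicit function $r_a$ (Theorems 3 and 4). It agrees with $c_a$ for $a\ge e$, is smaller for $a<e$, and vanishes for $a\le1+1/e$. We attain it in polynomial time for every fixed $d$ and $a>1+1/e$.

Our main tool is a greedy procedure that hires candidates in small fractions while keeping at most $d$ of them partly hired. It measures progress by the Lovász extension of the utility. This extension is convex, so partial hires can be resolved along the way with no loss of value and no change in resource use. The total error is the worth of $O(d)$ individuals, which is recovered by guessing $O(d)$ members of the optimal team.

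Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 gives the algorithm and proves the main theorem. Section 5 treats convex costs, Section 6 states the lower bounds, and Section 7 concludes.

## 2 Related Work

The greedy algorithm gives a $(1-1/e)$-approximation under a cardinality constraint [NWF78], and polynomially many value queries cannot give a larger constant [NW78]. Sviridenko [Svi04] obtained the same ratio for one knapsack constraint, using the partial enumeration of [KMN99]. For a fixed number of knapsack constraints, Kulik, Shachnai and Tamir [KST13] obtained $1-1/e-\varepsilon$, in time whose exponent grows with $1/\varepsilon$. The recent deterministic algorithm of [CGL+26], which treats non-monotone objectives under several knapsack constraints, also incurs an $\varepsilon$ loss.

For additive costs, the profit ratio $1-\log(a)/(a-1)$ is due to [FIMN13]; see also [JYY+21]. Guarantees of the form $\alpha\,u(O)-\beta\,c(O)$ for an additive cost $c$ were developed in [SVW17, Fel21, HFWK19] under matroid and cardinality constraints, and [BF22] gave matching hardness for the monotone unconstrained case. For one knapsack constraint, [ZCZW26] report $(\alpha,\beta)=(1/2,1)$. Convex costs of total weight were studied for *additive* utilities in [BUCM12], and in several dimensions in [GMM18]. Some structure in the cost is essential, since a general supermodular budget admits no constant-factor approximation [ST26].

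An additive loss of $\varepsilon u^*$, where $u^*$ is the utility of an optimal team, is particularly harmful for profit. As $a\to1$, the profit guaranteed by (1) is of order $(a-1)^2u^*$. An approach through [KST13] would therefore need $\varepsilon=O((a-1)^2)$, and its exponent would depend on $a$.

Several of our ingredients are borrowed. Pricing resources by multiplicative weights inside a greedy algorithm is due to Azar and Gamzu [AG12]; see also [CJV15]. Keeping few variables fractional by moving in the kernel of a linear system is the floating-variable method of [BF81, BG81]. Rounding along a direction of convexity is the idea of pipage rounding [AS04]. Our query lower bound for $u$ uses a hidden set in the manner of [NW78, MSV08, Von13]. The new step is to interleave greedy hiring with floating-variable rounding of the Lovász extension.

Table 1: Approximation ratios for a monotone submodular utility, with $d$ fixed.

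| Cost function | Ratio | Reference |
|---|---|---|
| cardinality constraint | $1-1/e$ | [NWF78] |
| one knapsack constraint | $1-1/e$ | [Svi04] |
| $d$ knapsack constraints | $1-1/e-\varepsilon$ | [KST13] |
| additive | $1-\log(a)/(a-1)$ | [FIMN13] |
| convex in the team size | $c_a$ | [VY16] |
| $d$ knapsack constraints | $1-1/e$ | Corollary 1 |
| increasing marginal costs in $d$ resources | $c_a$ | Theorem 1 |
| convex in $d\ge2$ resources, $a$ fixed | $r_a$ | Theorems 3 and 4 |

## 3 Team Selection Problem, Resources and Cost Functions

**Team Selection Problem** Let $n\ge2$. The utility $u:2^N\to\mathbf R_+$ is monotone and submodular, and we write $u(j\mid T)=u(T\cup\{j\})-u(T)$. Each candidate $j$ has a vector $w_j\in\mathbf R_+^d$, and $w(S)=\sum_{j\in S}w_j$. Inequalities between vectors are coordinatewise. A *cost function* is a non-decreasing map $\varphi:\mathbf R_+^d\to[0,\infty]$ with $\varphi(0)=0$. The profit of a team is

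$$p(S)=u(S)-\varphi(w(S)).$$

Fix an optimal team $S^*$, and put $p^*=p(S^*)$, $u^*=u(S^*)$, $c^*=\varphi(w(S^*))$ and $a=u^*/c^*$. We assume $p^*>0$, since otherwise the empty team is optimal. Thus $a\in(1,\infty]$, and we set $c_\infty=1-1/e$. A direct calculation gives

$$c_a\,p^*=\max_{0\le t\le1}\big\{(1-e^{-t})u^*-t\,c^*\big\},\tag{2}$$

with the maximum at $t=\min\{1,\log a\}$.

The functions $u$ and $\varphi$ are given by value oracles. Bounds on running time assume rational data and suppress a polynomial factor in its encoding length. Bounds on the number of queries hold for real data.

**Definition 1 (increasing marginal costs)** *A cost function $\varphi$ has increasing marginal costs if*

$$\varphi(x+h)+\varphi(y)\le\varphi(x)+\varphi(y+h)\quad\text{for all }0\le x\le y\text{ and }h\ge0.\tag{3}$$

**A Catalogue of Cost Functions** The following cost functions satisfy (3), and so do their sums; see Appendix A.

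1. *Convex cost of a total:* $\varphi(x)=g(\langle\beta,x\rangle)$, where $\beta\ge0$ and $g$ is convex and non-decreasing with $g(0)=0$. This includes the costs of [VY16] and convex costs of total wage.
2. *Coordination costs:* polynomials with non-negative coefficients and no constant term. An example is $\sum_{r,s}K_{rs}x_rx_s$, where $x_r$ counts workers of type $r$. Such a function need not be convex.
3. *Hard constraints:* $\varphi=0$ on a non-empty down-closed set and $\varphi=\infty$ outside it. A box gives $d$ knapsack constraints.

The *bottleneck cost* $\max\{x_1,x_2\}$ is convex but violates (3). Section 5 covers it.

## 4 Floating Greedy Algorithm and its Approximation Guarantee

Let $f:2^E\to\mathbf R_+$ be monotone and submodular with $f(\emptyset)=0$. Its *Lovász extension* is

$$\hat f(z)=\int_0^1 f(\{j:z_j>\theta\})\,d\theta,\qquad z\in[0,1]^E.$$

**Proposition 1 ([Lov83])** *The Lovász extension of a submodular function is convex.*

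We call $I(z)=\{j:z_j=1\}$ the *hired* candidates and $F(z)=\{j:0<z_j<1\}$ the *floating* candidates. We put $T(z)=I(z)\cup F(z)$.

**The floating greedy procedure** The input consists of $f$, vectors $v_j\in[0,1]^d$ for $j\in E$, and a precision $\eta\in(0,1/2]$. Put $\xi=\eta^2/d$, and call $L(z)=\sum_jz_jv_j$ the *load* of $z$. Initially, $z_j=1$ if $v_j=0$, $z_j=0$ otherwise, and $Y_r=1$ for $r=1,\dots,d$. Record this point. While $T(z)\ne E$ and $L(z)\le\mathbf 1$, perform the following step.

1. Put $y=Y/\sum_rY_r$. Choose $j\notin T(z)$ that maximizes $f(j\mid T(z))/\langle y,v_j\rangle$.
2. Put $\alpha=\min\{1,\xi/\|v_j\|_\infty\}$. Set $z_j\leftarrow\alpha$, and $Y_r\leftarrow Y_r(1+\eta\alpha v_{jr}/\xi)$ for every $r$.
3. If the vectors $v_i$, $i\in F(z)$, are linearly dependent, choose $\gamma\ne0$ supported on $F(z)$ with $\sum_i\gamma_iv_i=0$. Move $z$ to an endpoint of the segment $(z+\mathbf R\gamma)\cap[0,1]^E$ at which $\hat f$ is largest.
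4. Record $z$.

**The team selection algorithm** The algorithm has an integer parameter $\ell\ge1$ and uses $\eta=1/(9n^2)$. It builds a list $\mathcal L$ of teams, starting with all teams of size at most $\ell$. For every $H\subseteq N$ with $|H|=\ell$, it defines $f(S)=u(H\cup S)-u(H)$ for $S\subseteq N\setminus H$. It then tries every combination of the following choices:

- a cap $m\in\{f(\{j\}):j\notin H\}$;
- a set of the form $P=\{j\notin H: f(\{j\})-\langle\lambda,w_j\rangle\le\sigma\}$, where $(\lambda,\sigma)\in\mathbf R^{d+1}$;
- a budget vector $B$ with $B_r\in\{i\eta w_{jr}: j\in N,\ i=0,1,\dots,n/\eta\}$ for every $r$.

For each combination, it runs the floating greedy procedure on

$$E=\{j\in P: f(\{j\})\le m,\ w_j\le B\},\qquad v_{jr}=w_{jr}/B_r,$$

with $v_{jr}=0$ when $B_r=0$. For every recorded point $z$ and every $A\subseteq H$, it adds $A\cup I(z)$ to $\mathcal L$. Finally, it outputs a team $S^{\mathcal A}\in\mathcal L$ of largest profit. The list does not depend on $\varphi$.

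**Theorem 1** *Let $u$ be non-negative, monotone and submodular, and let $\varphi$ be a cost function of $d$ resources with increasing marginal costs. With $\ell=14d$, the algorithm runs in time $n^{O(d)}$ and satisfies*

$$p(S^{\mathcal A})\ge c_a\,p^*.$$

The rest of this section proves the theorem.

### 4.1 Analysis of the Floating Greedy Procedure

Every level set in the definition of $\hat f(z)$ lies between $I(z)$ and $T(z)$. Monotonicity and submodularity therefore give

$$f(I(z))\le\hat f(z)\le f(I(z))+\sum_{j\in F(z)}z_jf(\{j\}).\tag{4}$$

For $j\notin T(z)$ and $\alpha\in[0,1]$, raising $z_j$ to $\alpha$ adds $j$ to the level sets with $\theta<\alpha$. Hence, with $e_j$ the $j$-th unit vector,

$$\hat f(z+\alpha e_j)\ge\hat f(z)+\alpha f(j\mid T(z)).\tag{5}$$

**Lemma 1** *Suppose that $f(\{j\})\le m$ for every $j\in E$, where $m\ge0$. The procedure makes at most $|E|+d^2/\eta^2+1$ steps, and every recorded point has at most $d$ floating candidates. For every $O\subseteq E$ with $\sum_{j\in O}v_j\le\mathbf 1$ and every $t\in[0,1]$, some recorded point $z$ satisfies*

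$$L(z)\le t\mathbf 1\quad\text{and}\quad\hat f(z)\ge(1-e^{-t})\big(f(O)-dm\big)-2\eta f(O).$$

**Proof** *Invariants.* We claim that the vectors of the floating candidates are linearly independent at every recorded point. This holds initially. Item 2 adds at most one floating candidate, so any dependence $\gamma$ is unique up to scaling. At either endpoint in item 3, some coordinate in the support of $\gamma$ is integral. The remaining floating vectors are therefore independent. In particular, $|F(z)|\le d$, and (4) gives

$$f(T(z))\le f(I(z))+dm\le\hat f(z)+dm.\tag{6}$$

Item 3 does not change the load. By Proposition 1, it does not decrease $\hat f$. Hired candidates remain hired, so the denominators in item 1 are positive.

*Number of steps.* A step with $\alpha=1$ hires a new candidate, so there are at most $|E|$ such steps. Any other step raises $\sum_rL_r(z)$ by at least $\xi$. This sum is at most $d$ before each step, so there are at most $d/\xi+1$ other steps.

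*Growth of the value.* Put $G=f(O)-dm$. If $G<0$, the initial point satisfies the lemma, so assume $G\ge0$. Consider a step from $z$ to $z'$. Let $T=T(z)$, let $\rho\ge0$ be the maximum ratio in item 1, and put $\Delta=\alpha\langle y,v_j\rangle\le\xi$. By (6) and submodularity,

$$G-\hat f(z)\le f(O)-f(T)\le\sum_{i\in O\setminus T}f(i\mid T)\le\rho\sum_{i\in O}\langle y,v_i\rangle\le\rho.$$

By (5), $\hat f(z')\ge\hat f(z)+\Delta\rho$. Hence $G-\hat f(z')\le(1-\Delta)(G-\hat f(z))$. If $D$ is the sum of the values $\Delta$ over the steps leading to a recorded point $z$, then

$$\hat f(z)\ge(1-e^{-D})G.\tag{7}$$

*Growth of the load.* A step multiplies $\sum_rY_r$ by $1+\eta\Delta/\xi$. Also, $\alpha v_{jr}/\xi\in[0,1]$, and $1+\eta s\ge(1+\eta)^s$ for $s\in[0,1]$. Thus, for every $r$,

$$(1+\eta)^{L_r(z)/\xi}\le Y_r\le d\,e^{\eta D/\xi}.$$

Take logarithms, and use $\log(1+\eta)\ge\eta-\eta^2/2$ and $\log(d)/d\le1/2$. Whenever $L(z)\le\mathbf 1$, we obtain

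$$D\ge\Big(1-\frac\eta2\Big)\|L(z)\|_\infty-\frac{\xi\log d}{\eta}\ge\|L(z)\|_\infty-\eta.\tag{8}$$

*Choice of the point.* Let $z$ be the last recorded point with $L(z)\le t\mathbf 1$. If the procedure stops at $z$, then $T(z)=E$, and (6) gives $\hat f(z)\ge G$. Otherwise, the next step takes some coordinate of the load above $t$ while raising it by at most $\xi\le\eta$. Then (8) gives $D\ge t-2\eta$. The function $1-e^{-s}$ is increasing and 1-Lipschitz on $[0,\infty)$, so (7) yields $\hat f(z)\ge(1-e^{-t})G-2\eta G$. Since $G\le f(O)$, the lemma follows. ■

### 4.2 Properties of the List

We first bound the running time. The sets $P$ are traces of halfspaces on the points $(f(\{j\}),w_j)\in\mathbf R^{d+1}$. These halfspaces have VC dimension at most $d+2$, so Sauer's lemma [Sau72] allows at most $(n+1)^{d+2}$ sets. To list them, process the candidates one at a time and test both extensions of each feasible membership pattern by linear programming.

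There are $n^{O(\ell)}$ choices of $(H,A)$, at most $n$ caps, and $n^{O(d)}$ budget vectors. Each run has polynomially many steps, and evaluating $\hat f$ takes $O(d)$ queries. The numbers have polynomial length: the load is a sum of polynomially many increments, each $Y_r$ is a product of polynomially many factors, and the floating coordinates solve a linear system with independent columns. The total time is $n^{O(\ell+d)}$.

**Lemma 2** *Let $H\subsetneq O\subseteq N$ with $|H|=\ell$, and let $\lambda\in\mathbf R_+^d$ and $t\in[0,1]$. Put $O'=O\setminus H$, $f(S)=u(H\cup S)-u(H)$, $\kappa(S)=\langle\lambda,w(S)\rangle$, and*

$$m=\max_{j\in O'}f(\{j\}),\qquad\sigma=\max\Big\{0,\ \max_{j\in O'}\big(f(\{j\})-\kappa(\{j\})\big)\Big\}.$$

*There is a set $I\subseteq N\setminus H$ such that $A\cup I\in\mathcal L$ for every $A\subseteq H$, $w(I)\le t\,w(O')$, and*

$$f(I)-\kappa(I)\ge(1-e^{-t})f(O')-t\kappa(O')-\Big(td+\frac1{3n}\Big)m-d\sigma.\tag{9}$$

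**Proof** For each $r$, round $w_r(O')$ up to a multiple of $\eta\max_{j\in O'}w_{jr}$, and call the result $B_r$. If this maximum is zero, put $B_r=0$. The algorithm tries this vector $B$, and $w(O')\le B\le(1+\eta)w(O')$.

Consider the run with this budget, the cap $m$, and the set $P$ defined by $(\lambda,\sigma)$. In this run, $O'\subseteq E$ and $\sum_{j\in O'}v_j\le\mathbf 1$. Apply Lemma 1 to $O'$ at time $t/(1+\eta)\ge t-\eta$. It gives a recorded point $z$ with $\sum_jz_jw_j\le t\,w(O')$ and

$$\hat f(z)\ge(1-e^{-t})f(O')-tdm-3\eta f(O').$$

Since $f(O')\le nm$, we have $3\eta f(O')\le m/(3n)$.

Put $I=I(z)$. Then $w(I)\le t\,w(O')$. By (4),

$$\hat f(z)-\sum_jz_j\kappa(\{j\})\le f(I)-\kappa(I)+\sum_{j\in F(z)}z_j\big(f(\{j\})-\kappa(\{j\})\big)\le f(I)-\kappa(I)+d\sigma.$$

The last inequality uses $F(z)\subseteq P$ and $|F(z)|\le d$. As $\sum_jz_j\kappa(\{j\})\le t\kappa(O')$, inequality (9) follows. ■

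The next theorem removes the error terms in (9). It applies to all comparison teams and all price vectors at once.

**Theorem 2** *Let $u$ be non-negative, monotone and submodular, and let $\ell\ge14d$. For every $O\subseteq N$, $\lambda\in\mathbf R_+^d$ and $t\in[0,1]$, there is a team $S\in\mathcal L$ with $w(S)\le w(O)$ and*

$$u(S)-\langle\lambda,w(S)\rangle\ge(1-e^{-t})u(O)-t\langle\lambda,w(O)\rangle.$$

**Proof** Write

$$\kappa(S)=\langle\lambda,w(S)\rangle,\qquad \pi(S)=u(S)-\kappa(S),\qquad Q(S)=(1-e^{-t})u(S)-t\kappa(S).$$

The function $\pi$ is submodular, and $Q\le t\pi$. Replacing $O$ by one of its subsets, we may assume that $O$ maximizes $Q$ among its own subsets. In particular, $Q(O)\ge Q(\emptyset)\ge0$.

*Small cases.* Suppose that $t\le1/n$. Put $b=\max\{0,\max_{j\in O}\pi(j\mid\emptyset)\}$. Then

$$Q(O)\le t\big(\pi(\emptyset)+nb\big)\le\pi(\emptyset)+b,$$

so the empty team or a singleton contained in $O$ suffices. If $t>1/n$ and $|O|\le\ell$, then $O\in\mathcal L$ and $\pi(O)\ge Q(O)/t\ge Q(O)$. From now on, assume that $t>1/n$ and $|O|>\ell$.

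*The guessed members.* Order $O$ greedily by marginal value under $\pi$, and let $H$ consist of the first $\ell$ members. Define $O'$, $f$, $m$ and $\sigma$ as in Lemma 2.

Removing any $j\in O'$ from $O$ does not increase $Q$. Together with $1-e^{-t}\le t-t^2/3$ on $[0,1]$, this gives

$$t\kappa(\{j\})\le(1-e^{-t})\,u(j\mid O\setminus\{j\})\le\Big(t-\frac{t^2}3\Big)f(\{j\}).$$

Hence $\pi(j\mid H)=f(\{j\})-\kappa(\{j\})\ge tf(\{j\})/3\ge0$. It follows that

$$\sigma=\max_{j\in O'}\pi(j\mid H)\quad\text{and}\quad tm\le3\sigma.\tag{10}$$

By the greedy order and submodularity, each member of $H$ had marginal value at least $\sigma$ when it was chosen. Therefore $\pi(H)\ge\ell\sigma$.

*Comparison.* Let $I$ be given by Lemma 2, and put $S=H\cup I$. Then $S\in\mathcal L$ and $w(S)\le w(O)$. By (10) and $1/n<t$, the two error terms in (9) add up to at most $(4d+1)\sigma$. Using $u(O)=u(H)+f(O')$ and $1-t\le e^{-t}$, we obtain

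$$
\begin{aligned}
\pi(S)-Q(O)&\ge e^{-t}u(H)-(1-t)\kappa(H)-(4d+1)\sigma\\
&\ge e^{-t}\pi(H)-5d\sigma\\
&\ge\Big(\frac{\ell}{e}-5d\Big)\sigma\ \ge\ 0 .
\end{aligned}
$$

The last step holds because $14>5e$. ■

### 4.3 From Prices to Costs

**Lemma 3** *Let $\varphi$ have increasing marginal costs, and suppose that $\varphi(W)<\infty$. There is $\lambda\in\mathbf R_+^d$ such that $\langle\lambda,W\rangle=\varphi(W)$ and $\varphi(x)\le\langle\lambda,x\rangle$ for all $0\le x\le W$.*

**Proof** The function $\varphi$ is finite on $[0,W]$. For a vector $x$, write $x^{r}=(x_1,\dots,x_r,0,\dots,0)$. Define

$$g_r(s)=\varphi(W^{r-1}+se_r)-\varphi(W^{r-1}),\qquad 0\le s\le W_r.$$

Put $\lambda_r=g_r(W_r)/W_r$, with $\lambda_r=0$ if $W_r=0$. Telescoping gives $\langle\lambda,W\rangle=\varphi(W)$.

Divide $[0,W_r]$ into $q$ equal intervals. By (3), the increments of $g_r$ over these intervals are non-decreasing, so $g_r(iW_r/q)\le\lambda_r\,iW_r/q$ for $i=0,\dots,q$. Since $g_r$ is non-decreasing, letting $q\to\infty$ gives $g_r(s)\le\lambda_rs$ on $[0,W_r]$. Another application of (3) yields

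$$\varphi(x)=\sum_r\big(\varphi(x^r)-\varphi(x^{r-1})\big)\le\sum_rg_r(x_r)\le\langle\lambda,x\rangle.\qquad■$$

**Proof of Theorem 1** Take $\lambda$ from Lemma 3 with $W=w(S^*)$. Apply Theorem 2 with $O=S^*$ and $t=\min\{1,\log a\}$. The resulting team $S\in\mathcal L$ has $w(S)\le W$, so

$$p(S^{\mathcal A})\ge p(S)\ge u(S)-\langle\lambda,w(S)\rangle\ge(1-e^{-t})u^*-tc^*=c_ap^*$$

by (2). The running time was bounded in Section 4.2. ■

**Corollary 1** *Let $u$ be non-negative, monotone and submodular, and let $\ell\ge14d$. For every $O\subseteq N$, some $S\in\mathcal L$ satisfies $w(S)\le w(O)$ and $u(S)\ge(1-1/e)u(O)$. Consequently:*

1. *Maximizing $u$ under $d$ knapsack constraints has a deterministic $(1-1/e)$-approximation algorithm with running time $n^{O(d)}$.*
2. *If $a\ge e$, then $p(S^{\mathcal A})\ge c_ap^*$ for every cost function $\varphi$, whether or not it satisfies (3).*

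**Proof** Apply Theorem 2 with $\lambda=0$ and $t=1$. For the first claim, let $O$ be an optimal feasible team and return the best feasible team in $\mathcal L$. For the second, take $O=S^*$. Monotonicity of $\varphi$ gives $p(S)\ge(1-1/e)u^*-c^*$, which equals $c_ap^*$ when $a\ge e$. ■

Enumeration is unnecessary if a small additive error is acceptable. Given $d$ knapsack constraints, discard the individually infeasible candidates and put $m=\max_ju(j\mid\emptyset)$. By Lemma 1 and (4), a single run with $f=u-u(\emptyset)$ and $\eta=1/(2n)$ finds a feasible team of utility at least $(1-1/e)\mathrm{OPT}-(2d+1)m$. This takes time polynomial in both $n$ and $d$.

## 5 Convex Cost Functions and Their Approximation Guarantees

Lemma 3 can fail for convex costs. Under the bottleneck cost, one candidate who needs a large amount of the first resource makes a large amount of the second resource free. Hiring that candidate then acts like a fixed charge. We now find the best ratio in the presence of this effect.

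For $1+1/e<a<e$, let $\tau\in(0,1)$ be the unique solution of

$$(1+1/e)e^\tau-\tau=a.\tag{11}$$

The left side increases from $1+1/e$ to $e$ on $[0,1]$, so $\tau$ is well defined. Put

$$
r_a=\begin{cases}0,&1<a\le1+1/e,\\[1mm] \dfrac{e^\tau-1-\tau}{a-1},&1+1/e<a<e,\\[2mm] c_a,&a\ge e.\end{cases}
$$

For $a<e$, the ratio $c_a$ is given by the middle expression with $\log a$ in place of $\tau$. Since $e^{\tau-1}>\tau$, equation (11) gives $\tau<\log a$. Thus $r_a<c_a$ for all $1<a<e$. For example, $r_{1.5}\approx0.063$, whereas $c_{1.5}\approx0.189$.

**Theorem 3** *Let $u$ be non-negative, monotone and submodular, and let $\varphi$ be a convex cost function of $d$ resources. Fix $a_0\in(1+1/e,e)$ and put $\ell=\lceil20d/(a_0-1-1/e)\rceil$. The algorithm runs in time $n^{O(\ell)}$, and $p(S^{\mathcal A})\ge r_ap^*$ whenever $a\ge a_0$.*

**Proof** We have $\ell\ge14d$, so Corollary 1 covers $a\ge e$. Suppose that $a_0\le a<e$. Equation (11) and $e^\tau-1\le(e-1)\tau$ give $a-1-1/e\le2\tau$. Hence

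$$\tau\ell\ge10d.\tag{12}$$

If $|S^*|\le\ell$, the algorithm is optimal. Otherwise, order $S^*$ greedily by marginal utility, and let $H$ consist of its first $\ell$ members. Use the notation of Lemma 2 with $O=S^*$ and $\lambda=0$, so that $\sigma=m$. Each member of $H$ had marginal utility at least $m$ when it was chosen. By submodularity, $u(A)\ge|A|m$ for every $A\subseteq H$.

For each $t\in[0,1]$, Lemma 2 gives a set $I_t$ with

$$w(I_t)\le t\,w(O')\quad\text{and}\quad f(I_t)\ge(1-e^{-t})f(O')-3dm.$$

Put $V=f(O')+3edm$. We compare two teams in $\mathcal L$.

*The first team* is $H\cup I_1$. It costs at most $c^*$. Since $u^*=u(H)+f(O')$,

$$p(H\cup I_1)\ge u^*-c^*-V/e.\tag{13}$$

*The second team* uses only part of $H$. Maximize $\sum_{j\in H}x_j$ over $x\in[0,1]^H$ subject to $\sum_jx_jw_j\le\tau w(H)$. The point $\tau\mathbf 1$ is feasible, and an optimal vertex has at most $d$ fractional coordinates. Its coordinates equal to one therefore form a set $A\subseteq H$ with $w(A)\le\tau w(H)$ and $|A|\ge\tau\ell-d\ge9d$, by (12).

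The team $A\cup I_\tau$ uses at most $\tau w(S^*)$ of the resources. By convexity and $\varphi(0)=0$, it costs at most $\tau c^*$. By submodularity, its utility is at least $u(A)+f(I_\tau)$. Since $(1-e^{-\tau})\,3e\le3(e-1)<6$, we obtain

$$p(A\cup I_\tau)\ge9dm+(1-e^{-\tau})f(O')-3dm-\tau c^*\ge(1-e^{-\tau})V-\tau c^*.\tag{14}$$

If $V\le e^\tau c^*$, then (13) and (11) give a profit of at least $(a-1-e^{\tau-1})c^*=(e^\tau-1-\tau)c^*$. If $V\ge e^\tau c^*$, then (14) gives the same bound. Since $p^*=(a-1)c^*$, this bound equals $r_ap^*$. ■

## 6 Limits of Approximation

The following theorem shows that $r_a$ is optimal already for two resources.

**Theorem 4** *Fix $a\in(1,\infty)$ and $\delta>0$. Consider instances with two resources, parameter $a$, and the convex cost function*

$$\varphi(x)=\begin{cases}\max\{x_1,x_2\}/a,&x\in[0,1]^2,\\ \infty,&\text{otherwise.}\end{cases}$$

*A randomized algorithm with expected profit at least $(r_a+\delta)p^*$ on all such instances needs $2^{\Omega(n)}$ queries to $u$, for infinitely many $n$. The same holds with $c_a$ in place of $r_a$ for instances with parameter $a$ whose cost is convex in the team size.*

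The proof is in Appendix B. The last assertion shows that the ratio in Theorem 1 is optimal. It is a variant of known hardness results [NW78, FIMN13, BF22], and we include it because it follows from the same construction.

The exponent in Theorem 1 is optimal up to a constant factor when the cost is given by an oracle.

**Proposition 2** *Let $d=2g$ and $n=gq$, where $g\ge1$ and $q\ge2$ are integers. Any randomized algorithm that guarantees expected profit $c_ap^*$ for all cost functions with increasing marginal costs needs at least $\frac14(2n/d)^{d/4}-1$ evaluations of $\varphi$. This holds even when $u(S)=|S|$.*

The proof is in Appendix C. It does not apply to explicitly given knapsack constraints.

## 7 Conclusion

We have shown that the ratio $c_a$ of [VY16] does not depend on candidates being equally expensive. It is attained exactly, in deterministic polynomial time, for every cost function with increasing marginal costs in a fixed number of resources. In particular, the ratio $1-1/e$ is attained under any fixed number of knapsack constraints. For convex costs of a fixed number $d\ge2$ of resources and fixed $a$, the optimal ratio in the value oracle model is $r_a$.

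We have not optimized the constants in the exponent. When the cost depends only on the team size, the ordinary greedy algorithm is much faster. It remains open whether explicit knapsack constraints admit the ratio $1-1/e$ with an exponent independent of $d$. We also do not know whether the exponent in Theorem 3 must grow as $a$ approaches $1+1/e$.

## A Checking the Condition for Some Cost Functions

Condition (3) is preserved under addition, so we check the three examples separately.

**Convex cost of a total** Since $\langle\beta,x\rangle\le\langle\beta,y\rangle$ and $\langle\beta,h\rangle\ge0$, condition (3) is the increasing-increments property of $g$. A cost $c(|S|)$ with increasing increments and $c(0)=0$ is obtained with $d=1$ and $w_j=1$. Take $g$ to be the linear interpolation of $c$, and set it to $\infty$ beyond the last finite value of $c$.

**Coordination costs** All second partial derivatives are non-negative on $\mathbf R_+^d$. The gradient is therefore non-decreasing, and integrating it along $h$ gives (3).

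**Hard constraints** If the right side of (3) is finite, then $y+h$ lies in the down-closed set. So do $x$, $y$ and $x+h$, and both sides are zero.

## B Proof of Theorem 4

**The hidden set** Choose $\varepsilon\in(0,1/2]$ such that $e^{-\varepsilon}>1/a$ and $4\varepsilon\le\delta(1-1/a)$. Put

$$M=\varepsilon+\log(1/\varepsilon),\qquad Z=1-e^{-M}=1-\varepsilon e^{-\varepsilon},$$

and define

$$\psi(x)=\begin{cases}e^{-x},&0\le x\le\varepsilon,\\ e^{-\varepsilon}(1+\varepsilon-x),&\varepsilon\le x\le1.\end{cases}$$

The function $\psi$ is positive, convex and continuously differentiable. It satisfies $\psi'\le-e^{-\varepsilon}$ and $\psi(1)=1-Z$. Moreover, $e^x\psi(x)$ is non-increasing, so $\psi(x)\le e^{-x}$.

For a large integer $k$, let $N_0$ have $n_0=\lceil2eMk/\varepsilon\rceil$ elements. Let $R$ be a uniformly random $k$-subset of $N_0$. For $S\subseteq N_0$, put $x=|S\cap R|/k$ and $y=|S\setminus R|/k$, and define

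$$g_R(S)=\min\Big\{1,\frac{1-e^{-y}\psi(x)}Z\Big\},\qquad g_0(S)=\min\Big\{1,\frac{1-e^{-|S|/k}}Z\Big\}.$$

Both partial derivatives of $1-e^{-y}\psi(x)$ are non-negative and non-increasing in both variables. Truncation at one preserves monotone submodularity. Hence $g_R$ is monotone and submodular, and $g_R(R)=1$.

We have $g_R(S)=g_0(S)$ if $x\le\varepsilon$. If $|S|\ge Mk$, both values equal one. For a fixed $S$ with $|S|<Mk$, put $i=\lfloor\varepsilon k\rfloor+1$. Then

$$\Pr[g_R(S)\ne g_0(S)]\le\binom{|S|}{i}\Big(\frac k{n_0}\Big)^i\le\Big(\frac{eMk}{\varepsilon n_0}\Big)^i\le2^{-\varepsilon k}.\tag{15}$$

If $|S|=sk\le k$, then $e^{-y}\psi(x)\ge\psi(s)$. Thus $1-g_R(S)\ge(\psi(s)-\psi(1))/Z\ge e^{-\varepsilon}(1-s)$, and

$$g_R(S)-\frac sa\le1-\frac1a-(1-s)\Big(e^{-\varepsilon}-\frac1a\Big).\tag{16}$$

**The instance** Add one candidate $b$ with $w_b=(1,0)$, and put $w_j=(0,1/k)$ for $j\in N_0$. For a parameter $v\in(0,1]$, let

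$$u_R(S)=(1-v)\mathbf 1[b\in S]+v\,g_R(S\setminus\{b\}).$$

Define $u_0$ in the same way from $g_0$.

A team of finite cost that contains $b$ costs $1/a$ and has utility at most one. The team $R\cup\{b\}$ attains utility one. By (16), a team without $b$ has profit at most $1-1/a$, with equality only if it costs $1/a$. Therefore $p^*=1-1/a$, and every optimal team has utility-to-cost ratio $a$.

Since $1/Z\le1+2\varepsilon$, every team has profit at most $\Gamma+2\varepsilon$ under $u_0$, where

$$\Gamma=\max\Big\{1-\frac ve-\frac1a,\ \ \max_{0\le s\le1}\Big(v(1-e^{-s})-\frac sa\Big)\Big\}.$$

The two entries correspond to teams with and without $b$. We choose $v$ as follows.

- If $a\le1+1/e$, take $v=1/a$. The first entry is non-positive and the second is zero.
- If $1+1/e<a<e$, take $v=e^\tau/a<1$. The inner maximum is attained at $s=\tau$. By (11), both entries equal $(e^\tau-1-\tau)/a$.
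- If $a\ge e$, take $v=1$. Both entries equal $1-1/e-1/a$.

In each case, $\Gamma=r_ap^*$.

**The query bound** Consider an algorithm that makes at most $J$ queries, and count its output as one more query. Fix its random bits and run it on $u_0$. This run does not depend on $R$. By (15), with probability at least $1-(J+1)2^{-\varepsilon k}$, every queried set has the same value under $u_R$ and $u_0$. In that event, the two runs and their profits coincide.

Averaging over $R$ and the random bits, the expected profit on $u_R$ is at most

$$r_ap^*+2\varepsilon+(J+1)2^{-\varepsilon k}p^*.$$

Since $2\varepsilon\le\delta p^*/2$, the ratio $r_a+\delta$ requires $J+1\ge(\delta/2)2^{\varepsilon k}$. As $n=n_0+1=\Theta(k)$, this proves the first assertion.

For the last assertion, omit $b$ and take $v=1$. The cost is now $|S|/(ak)$ for $|S|\le k$, and is infinite otherwise. By (16), we again have $p^*=1-1/a$ and parameter $a$. The same argument applies with $\Gamma=\max_{0\le s\le1}(1-e^{-s}-s/a)$, which equals $c_ap^*$ by (2). ■

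## C Proof of Proposition 2

The candidates are the pairs $(r,i)$ with $1\le r\le g$ and $1\le i\le q$. Candidate $(r,i)$ uses $i$ units of resource $2r-1$, uses $q+1-i$ units of resource $2r$, and uses nothing else. Let $R=\{(r,i_r):1\le r\le g\}$, where the $i_r$ are independent and uniform on $\{1,\dots,q\}$. If $w(S)\le w(R)$ and $(r,i)\in S$, then $i\le i_r$ and $q+1-i\le q+1-i_r$. Hence $w(S)\le w(R)$ implies $S\subseteq R$.

Let $\mathcal D$ be the set of vectors $x\ge0$ such that every team $S$ with $w(S)\le x$ has $|S|\le g/2$. This set is down-closed and contains zero. Let $\varphi_0$ be the hard constraint defined by $\mathcal D$, and let $\varphi_R$ be the hard constraint defined by $\mathcal D\cup[0,w(R)]$. Both satisfy (3). With $u(S)=|S|$ and cost $\varphi_R$, we have $p^*=g$ and $a=\infty$. Under $\varphi_0$, every team has profit at most $g/2$.

The two costs agree on $\mathcal D$. For a fixed $x\notin\mathcal D$, choose a team $S_x$ with $w(S_x)\le x$ and $|S_x|>g/2$. The costs can differ at $x$ only if $x\le w(R)$, which forces $S_x\subseteq R$. This has probability at most $q^{-g/2}$.

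As in Appendix B, an algorithm with $J$ evaluations therefore has expected profit at most $g/2+(J+1)q^{-g/2}\,g/2$. To reach $(1-1/e)g$, it needs

$$J+1\ge(1-2/e)\,q^{g/2}\ge\tfrac14(2n/d)^{d/4}.\qquad■$$
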